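# ANALYTIC CENTER ESTIMATION UNDER SYMMETRIC NOISE: FINITE SAMPLE BOUNDS AND A CONVERGENCE CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the analytic center estimate of $m$ parameters when the noise has a known bound and independent symmetric signs. For arbitrary regressors independent of these signs, a truncated and weighted sum of squared output errors is at most $C(m+t)$ with probability at least $1-e^{-t}$. The constant is absolute, and neither persistent excitation nor a margin between the noise and its bound is required. Under a mild nondegeneracy assumption, this leads to a necessary and sufficient excitation condition for convergence in probability. For independent data with regressors of full rank, and for a class of noise densities containing all symmetric beta and truncated Gaussian densities, we show that no estimator improves the corresponding risk by more than a factor depending on the density alone.

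## 1. INTRODUCTION

Least squares makes no use of a known bound on the measurement noise. The analytic center, proposed as an estimator by Bai, Ye and Tempo [4], does use it and can be computed by Newton's method. Let the data be generated by

$$y_i=q_i^T\theta+v_i,\qquad |v_i|<1,\qquad i=1,2,\ldots \tag{1.1}$$

with regressors $q_i\in\mathbf R^m$ and an unknown $\theta\in\mathbf R^m$. The membership set is $\Omega_n=\{\hat\theta:|y_i-q_i^T\hat\theta|<1,\ i\le n\}$, and its analytic center is

$$\theta_n^a=\arg\min_{\hat\theta\in\Omega_n}f_n(\hat\theta),\qquad f_n(\hat\theta)=-\sum_{i=1}^n\ln\big(1-(y_i-q_i^T\hat\theta)^2\big). \tag{1.2}$$

A minimizer always exists. It is unique when the regressors span $\mathbf R^m$, and otherwise any measurable choice may be taken. We write $\tilde\theta_n=\theta_n^a-\theta$.

The convergence theorem of Bai, Fu, Tempo and Ye [2, Theorem 2.2] (see also [3]) assumes bounded regressors and a margin $|v_i|\le\bar v<1$. It gives

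$$\|\tilde\theta_n\|\le\Big\|\Big(\frac1n\sum_{i=1}^n\frac{q_iq_i^T}{1-v_i^2}\Big)^{-1}\Big\|\cdot\Big\|\frac1n\sum_{i=1}^n\frac{2v_iq_i}{1-v_i^2}\Big\|, \tag{1.3}$$

and hence convergence whenever

$$\liminf_{n\to\infty}\lambda_{\min}\Big(\frac1n\sum_{i=1}^nq_iq_i^T\Big)>0\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\frac{v_iq_i}{1-v_i^2}\to0. \tag{1.4}$$

In that setting the second condition is also necessary.

Later work shows that a tight noise bound can give much faster convergence. Knight [9] obtained limit distributions of the analytic center for fixed $m$, including limits described by Poisson processes. The size of the membership set was studied in [1, 12], and the optimality of the rate $1/n$ in [16]. For uniform noise and standard Gaussian regressors, Yi and Neykov [15] bound the error of every point of $\Omega_n$ by order $m\ln(1+m)/n$.

The closest finite sample result is due to Compton and Schramm [7]. For well-conditioned i.i.d. sub-Gaussian regressors and symmetric log-concave noise, their adaptive $L_q$ estimator has an error of order $\omega_H(Cm\ln^4n/n)$, where $\omega_H$ is the Hellinger modulus of the noise. They prove a lower bound of order $\omega_H(cm/n)$ for Gaussian regressors and symmetric unimodal noise. Their estimator, unlike (1.2), needs no noise bound.

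Two questions remain. How accurate is the analytic center for finite $n$ and arbitrary regressors? Exactly how much excitation does it need? Our answers are expressed through

$$a_i=\frac{q_i}{1-v_i^2},\qquad H_n=\sum_{i=1}^na_ia_i^T,\qquad D_n(x)=\sum_{i=1}^n\min\{1,(a_i^Tx)^2\}. \tag{1.5}$$

In Section 2 we assume that the noise has independent fair signs, independent of the regressors and of the noise magnitudes. We prove that $D_n(\tilde\theta_n)\le C(m+t)$ with probability at least $1-e^{-t}$. Provided the vectors $v_iq_i$ span $\mathbf R^m$, we deduce that $\theta_n^a\to\theta$ in probability if and only if $\lambda_{\min}(H_n)\to\infty$ almost surely. We also give an error bound, with an extra logarithm, for regressors that depend on past outputs.

In Section 3 we prove a matching minimax lower bound for independent data, regressors of full rank and a class of smooth noise densities. The resulting rates lose no logarithmic factor in $m$ or $n$. Section 4 gives two examples. Our results are probabilistic, so they do not replace the pathwise statement of [2] when there is no symmetry.

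## 2. CONVERGENCE ANALYSIS

Throughout, $C$ denotes an absolute constant whose value may change from line to line. No effort is made to keep the constants small. A fair sign takes the values $\pm1$ with probability $1/2$ each.

**Condition 1:** $v_i=\epsilon_i|v_i|$, where the $\epsilon_i$ are independent fair signs, independent of the sequence $(q_i,|v_i|)_{i\ge1}$.

**Remark 2.1** *The regressors and the noise magnitudes may be dependent and nonstationary, and the regressors may be unbounded. Theorems 2.1 and 2.2 also apply to an arbitrary noise sequence if $q_i=\epsilon_i\bar q_i$, with independent fair signs independent of $(\bar q_i,v_i)_{i\ge1}$. Indeed, multiplying the $i$th equation of (1.1) by $\epsilon_i$ produces Condition 1 and leaves $\theta_n^a$, $H_n$ and $D_n$ unchanged.*

We measure excitation by $\delta_n=\min_{\|c\|=1}D_n(c)$. Since $D_n(sc)\ge\min\{1,s^2\}D_n(c)$,

$$\delta_n\min\{1,\|x\|^2\}\le D_n(x)\qquad\text{for all }x. \tag{2.6}$$

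Two lemmas precede the theorems. The first is a version of the convex concentration inequality of Talagrand and Maurey (see [14]), and we prove it for completeness.

**Lemma 2.1** *Let $\epsilon$ be a vector of $n$ independent fair signs. For any nonempty set of pairs $(g,\Phi)\in[-1,1]^n\times\mathbf R$ on which $\Phi$ is bounded above,*

$$\ln\mathbf E\exp\sup\big[\epsilon^Tg-\|g\|^2+\Phi\big]\le\mathbf E\sup\big[\epsilon^Tg+\Phi\big]. \tag{2.7}$$

**Proof:** Let $n=1$. After shifting $\Phi$ and possibly changing the sign of $g$, we may assume $\sup(\pm g+\Phi)=\pm b$ with $b\ge0$. The right side of (2.7) is then zero. The supremum on the left is at most $-b$ when $\epsilon=-1$.

For $\epsilon=1$ we have both $g+\Phi\le b$ and $g+\Phi\le2g-b$. If $b>1$, the second inequality gives $g-g^2+\Phi\le0$, which suffices. If $b\le1$, combining the two with weights $1-b$ and $b$ gives

$$g-g^2+\Phi\le b-2b^2+2bg-g^2\le b-b^2.$$

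The function $e^{b-b^2}+e^{-b}$ equals $2$ at $b=0$, and its derivative is $e^{-b}[(1-2b)e^{2b-b^2}-1]\le0$. This settles the case $n=1$.

For general $n$, let $S$ be the supremum on the left of (2.7) with the term $-g_n^2$ omitted. Let $\mathbf E_n$ average over $\epsilon_n$, and let $\mathbf E'$ average over the other signs. By the case $n=1$, the left side of (2.7) is at most $\ln\mathbf E'\exp\mathbf E_nS$. By the Cauchy–Schwarz inequality, this is at most $\mathbf E_n\ln\mathbf E'e^S$. Induction completes the proof. ∎

The second lemma is the key step. It bounds an offset Rademacher process, in the sense of [13], independently of $n$ and of the vectors $a_i$. Call $g:\mathbf R\to[-1,1]$ *admissible* if it is nondecreasing and 1-Lipschitz, with $g(0)=0$.

**Lemma 2.2** *Fix any $a_1,\ldots,a_n\in\mathbf R^m$. Let $g_i=(g_i^+-g_i^-)/2$ with $g_i^\pm$ admissible, and put $X_n(x)=\sum_{i\le n}\epsilon_ig_i(a_i^Tx)$, where the $\epsilon_i$ are independent fair signs. Then for $0<\mu\le1/2$,*

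$$\mathbf E\exp\sup_{x\in\mathbf R^m}\big[\mu X_n(x)-4\mu^2D_n(x)\big]\le(4/\mu)^{2m}. \tag{2.8}$$

**Proof:** By convexity and the symmetry of the signs, we may assume that each $g_i$ is itself admissible. The plan is to replace most of the penalty $D_n$ by a quadratic form built from a random subset of the vectors. For $R\subset\{1,\ldots,n\}$, define

$$M_R=\sum_{i\in R}a_ia_i^T,\qquad \ell_i(R)=\sup\{(a_i^Tx)^2:x^TM_Rx\le1\},\qquad L(R)=\sum_{i=1}^n\min\{1,\ell_i(R)\}.$$

The number $\ell_i(R)$ is finite exactly when $a_i$ is in the range of $M_R$. In that case it equals $a_i^TM_R^+a_i$, where $M_R^+$ is the pseudoinverse.

*Step 1: a fixed subset.* We claim that

$$\mathbf E\sup_x\big[\mu X_n(x)-\tfrac14x^TM_Rx\big]\le\mu^2L(R)+m\ln(2/\mu^2). \tag{2.9}$$

Let $B=\{i:\ell_i(R)\ge1\}$. For the indices outside $B$ we use the contraction argument of [11]. For a single sign and any function $\Phi$,

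$$\mathbf E\sup_x[\Phi(x)+\mu\epsilon g(a^Tx)]=\tfrac12\sup_{x,x'}\big[\Phi(x)+\Phi(x')+\mu|g(a^Tx)-g(a^Tx')|\big].$$

This does not decrease when a 1-Lipschitz $g$ is replaced by the identity. Making the replacement one index at a time, we get

$$\mathbf E\sup_x\Big[\mu\sum_{i\notin B}\epsilon_ig_i(a_i^Tx)-\tfrac14x^TM_Rx\Big]\le\mathbf E\sup_x\Big[\mu\sum_{i\notin B}\epsilon_ia_i^Tx-\tfrac14x^TM_Rx\Big]=\mu^2\sum_{i\notin B}\ell_i(R).$$

For $i\in B$, write $g_i(a_i^Tx)=\frac12\int_{-1}^1\sigma_i(s,x)\,ds$, where $\sigma_i(s,x)$ is $1$ if $g_i(a_i^Tx)>s$ and $-1$ otherwise. For fixed $s$, this inequality has the form $a_i^Tx>c_i$ with $c_i\in[-\infty,\infty]$. As $x$ varies, the sets $\{i:a_i^Tx>c_i\}$ form a class of VC dimension at most $m$. By the Sauer–Shelah lemma, the number of vectors $(\sigma_i(s,x))_{i\in B}$ is therefore at most

$$\sum_{k\le m}\binom{|B|}k\le(2/\mu^2)^m(1+\mu^2/2)^{|B|}.$$

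Each such vector satisfies $\mathbf E\exp(\mu\sum_{i\in B}\epsilon_i\sigma_i)\le e^{\mu^2|B|/2}$. Jensen's inequality gives

$$\mathbf E\sup_x\mu\sum_{i\in B}\epsilon_i\sigma_i(s,x)\le m\ln(2/\mu^2)+\mu^2|B|.$$

Averaging over $s$ and adding the two parts proves (2.9).

Since $\sum_ig_i(a_i^Tx)^2\le D_n(x)$, Lemma 2.1 and (2.9) show that

$$W_R=\sup_x\big[\mu X_n(x)-\mu^2D_n(x)-\tfrac14x^TM_Rx\big]-\mu^2L(R)$$

satisfies $\mathbf Ee^{W_R}\le(2/\mu^2)^m$.

*Step 2: a random subset.* Let $R$ be obtained from a set $U$ by keeping each element independently with probability $\nu$. Then

$$\mathbf E_R\sum_{i\in U}\min\{1,\ell_i(R)\}\le2m/\nu. \tag{2.10}$$

The argument is that of Cohen et al. [6]. For $i\notin R$ we have $\ell_i(R\cup\{i\})=\ell_i(R)/(1+\ell_i(R))$, read as $1$ if $\ell_i(R)=\infty$. Hence $\min\{1,\ell_i(R)\}\le2\ell_i(R\cup\{i\})$ for every $i$. The set $R\cup\{i\}$ is independent of the event $i\in R$, so

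$$\nu\sum_{i\in U}\mathbf E_R\,\ell_i(R\cup\{i\})=\mathbf E_R\sum_{i\in R}\ell_i(R)=\mathbf E_R\operatorname{rank}M_R\le m.$$

This proves (2.10).

*Step 3: averaging.* Sample $R$ from $\{1,\ldots,n\}$ with $\nu=\mu^2$, independently of the signs. Fix $x$, let $S=\{i:|a_i^Tx|>1\}$, and let $U$ be the complement of $S$. The event $R\cap S=\emptyset$ has probability $(1-\nu)^{|S|}\ge e^{-2\nu|S|}$.

Given this event, $R$ is a sample from $U$ as in Step 2. The conditional mean of $L(R)$ is then at most $|S|+2m/\nu$, and that of $x^TM_Rx$ is $\nu\sum_{i\in U}(a_i^Tx)^2$. By Jensen's inequality,

$$\mathbf E_R\exp\big[-\tfrac14x^TM_Rx-\nu L(R)\big]\ge\exp\Big[-3\nu|S|-\frac\nu4\sum_{i\in U}(a_i^Tx)^2-2m\Big]\ge e^{-3\nu D_n(x)-2m}.$$

It follows that

$$\exp\big[\mu X_n(x)-4\mu^2D_n(x)\big]\le e^{2m}\,\mathbf E_Re^{W_R}.$$

The right side does not depend on $x$, and its mean over the signs is at most $(2e^2/\mu^2)^m\le(4/\mu)^{2m}$. ∎

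We can now state the finite sample bound.

**Theorem 2.1** *Suppose Condition 1 holds. For every $n\ge1$ and $t\ge0$, with probability at least $1-e^{-t}$,*

$$\sum_{i=1}^n\min\Big\{1,\frac{\big(q_i^T(\theta_n^a-\theta)\big)^2}{(1-v_i^2)^2}\Big\}\le C(m+t). \tag{2.11}$$

*On the same event,*

$$\delta_n\min\{1,\|\tilde\theta_n\|^2\}\le C(m+t),\qquad\tilde\theta_n^T\nabla^2f_n(\theta_n^a)\,\tilde\theta_n\le C(m+t)^2. \tag{2.12}$$

*The probability bound also holds conditionally on $(q_i,|v_i|)_{i\ge1}$.*

**Proof:** Condition on $(q_i,|v_i|)_{i\ge1}$, which fixes the $a_i$. For $\theta+x\in\Omega_n$, put $u_{i,\pm}=\pm(1\pm v_i)a_i^Tx$. These numbers exceed $-1$, and

$$f_n(\theta+x)=f_n(\theta)-\sum_{i,\pm}\ln(1+u_{i,\pm}). \tag{2.13}$$

Define $\tau$ on $\mathbf R$, and $\phi,\rho$ on $(-1,\infty)$, by

$$\tau(u)=\frac u{2+|u|},\qquad\phi(u)=\frac u{1+u},\qquad\rho(u)=\frac{u^2}{(1+u)(2+|u|)}.$$

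The difference $2\tau(u)-\phi(u)$ equals $\rho(u)$ for $u\ge0$ and $3\rho(u)$ for $u<0$. Also $\rho(u)\ge\frac16\min\{1,u^2\}$. Let $Z(x)=\sum_{i,\pm}\rho(u_{i,\pm})$. One of $|u_{i,+}|$ and $|u_{i,-}|$ is at least $|a_i^Tx|$, so $Z(x)\ge D_n(x)/6$.

The functions $g_i^\pm(z)=\tau((1\pm|v_i|)z)$ are admissible. With $g_i$ and $X_n$ as in Lemma 2.2,

$$\tau(u_{i,+})+\tau(u_{i,-})=2\epsilon_ig_i(a_i^Tx).$$

If $x=s\tilde\theta_n$ with $0\le s\le1$, convexity of $f_n$ gives $\sum_{i,\pm}\phi(u_{i,\pm})=-x^T\nabla f_n(\theta+x)\ge0$. Summing the inequality $\rho\le2\tau-\phi$, we obtain the pathwise bound

$$\tfrac16D_n(x)\le Z(x)\le4X_n(x)\qquad\text{for }x=s\tilde\theta_n,\quad0\le s\le1. \tag{2.14}$$

Take $x=\tilde\theta_n$ and $\mu=1/192$. Then $\mu X_n-4\mu^2D_n\ge(\mu/4-24\mu^2)Z=Z/1536$, and Lemma 2.2 yields

$$\mathbf E\exp\big(Z(\tilde\theta_n)/1536\big)\le768^{2m}\le e^{14m}.$$

By Markov's inequality, $Z(\tilde\theta_n)\le1536(14m+t)$ with probability at least $1-e^{-t}$. This gives (2.11), and (2.6) gives the first part of (2.12).

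By (2.13), the quadratic form in (2.12) equals $\sum_{i,\pm}\phi(u_{i,\pm})^2$. We have $\phi^2\le5\rho$ for $u\ge-1/2$ and $|\phi|\le5\rho$ for $u<-1/2$. The form is therefore at most $5Z+25Z^2$. ∎

**Remark 2.2** *Since $|q_i^T\tilde\theta_n|<2$, inequality (2.11) implies $\sum_i(q_i^T\tilde\theta_n)^2\le C(m+t)$. This is the usual guarantee for least squares. The weights in (2.11) record the further gain from noise samples close to the bound. The absence of a logarithm is not automatic for arbitrary regressors: the worst case log-likelihood ratio in logistic regression has order $m\ln(en/m)$ for $n\ge m\ge3$ [5].*

The next theorem identifies the excitation that the analytic center needs.

**Theorem 2.2** *Suppose Condition 1 holds.*

*(a) If $\lambda_{\min}(H_n)\to\infty$ almost surely, then $\theta_n^a\to\theta$ in probability.*

*(b) Suppose the vectors $v_iq_i$, $i\ge1$, span $\mathbf R^m$ almost surely. If $\theta_n^a\to\theta$ in probability, then $\lambda_{\min}(H_n)\to\infty$ almost surely.*

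*(c) If $\delta_n/\ln n\to\infty$ almost surely, then $\theta_n^a\to\theta$ almost surely.*

**Proof:** On the unit sphere, the sublevel sets of $D_n(c)$ and of $c^TH_nc$ are compact and decrease with $n$. Hence each of the nondecreasing sequences $\delta_n$ and $\lambda_{\min}(H_n)$ is bounded exactly when $\sum_{i\ge1}(a_i^Tc)^2<\infty$ for some unit vector $c$. Part (a) now follows from (2.12). Part (c) follows from (2.12) with $t=2\ln n$ and the Borel–Cantelli lemma.

For (b), choose a subsequence along which $\tilde\theta_n\to0$ almost surely. Suppose that $\lambda_{\min}(H_n)$ is bounded with positive probability. By Fubini's theorem, we can fix a realization of $(q_i,|v_i|)_{i\ge1}$ for which $\lambda_{\min}(H_n)$ is bounded, the spanning assumption holds, and the subsequence converges for almost all signs. There is then a unit vector $c$ such that $b_i=a_i^Tc$ satisfies $\sum b_i^2<\infty$ and $\sum v_i^2b_i^2>0$.

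The derivative of (2.13) in the direction $c$ vanishes at $x=\tilde\theta_n$. Since $1/(1+u)=1-\phi(u)$, this reads

$$2\sum_{i=1}^nv_ib_i=\sum_{i=1}^nb_i\big[(1+v_i)\phi(u_{i,+})-(1-v_i)\phi(u_{i,-})\big]. \tag{2.15}$$

For fixed $N$, the first $N$ terms on the right tend to zero along the subsequence. The sum of the other terms is bounded in absolute value by

$$2\Big(\sum_{i>N}b_i^2\Big)^{1/2}\big(\tilde\theta_n^T\nabla^2f_n(\theta_n^a)\,\tilde\theta_n\big)^{1/2}.$$

By (2.12), the last factor is bounded in probability, uniformly in $n$. Letting $N\to\infty$ shows that the right side of (2.15) tends to zero in probability along the subsequence. But the left side converges in mean square to a variable with variance $4\sum v_i^2b_i^2>0$. This is a contradiction. ∎

**Remark 2.3** *If $\|q_i\|\le Q$ with $Q\ge1$, then $\delta_n\ge Q^{-2}\lambda_{\min}(\sum_{i\le n}q_iq_i^T)$. Under Condition 1, part (c) therefore reduces the linear growth required in (1.4) to any growth faster than $\ln n$. We do not know whether the hypothesis of (a) already gives almost sure convergence.*

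Condition 1 excludes regressors that contain past outputs. The following condition admits them.

**Condition 2:** $v_i=\epsilon_i|v_i|$, and there is a filtration $(\mathcal F_i)$ such that $(q_i,|v_i|)$ is $\mathcal F_{i-1}$-measurable, while $\epsilon_i$ is an $\mathcal F_i$-measurable fair sign independent of $\mathcal F_{i-1}$.

This holds for autoregressive systems with independent symmetric noise under causal feedback. The standard method of mixtures turns (2.14) into an analogue of the least squares theorem of Lai and Wei [10].

**Theorem 2.3** *Suppose Condition 2 holds, and let $A_n=\sum_{i\le n}\|a_i\|$. For every $t\ge0$, with probability at least $1-e^{-t}$,*

$$\delta_n\min\{1,\|\tilde\theta_n\|^2\}\le C\big(m\ln(2+A_n)+t\big)\qquad\text{for all }n. \tag{2.16}$$

*In particular, $\theta_n^a\to\theta$ almost surely on the event that $\delta_n/\ln(2+A_n)\to\infty$.*

**Proof:** Take $X_n$ from the proof of Theorem 2.1, and put $Y_n=\mu X_n-\mu^2D_n/2$ with $\mu=1/24$. Since $g_i(z)^2\le\min\{1,z^2\}$, the sequence $e^{Y_n(x)}$ is a supermartingale starting at $1$ for each $x$. So is its average over the ball $\|x\|\le2$. By Ville's inequality, with probability at least $1-e^{-t}$ this average never exceeds $e^t$.

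The function $Y_n$ is $A_n$-Lipschitz. For $\|x\|\le1$, restricting the average to the ball of radius $1/(1+A_n)$ about $x$ gives

$$Y_n(x)\le t+1+m\ln(2+2A_n).$$

Take $x=\tilde\theta_n/\max\{1,\|\tilde\theta_n\|\}$. By (2.14), $Y_n(x)\ge D_n(x)/1152$, and (2.6) gives (2.16). The last assertion follows by letting $t\to\infty$. ∎

## 3. RATES OF CONVERGENCE AND OPTIMALITY

The loss in (2.11) depends on the realized noise. To compare the analytic center with other estimators, we replace it by its mean.

**Condition 3:** The variables $q_1,v_1,q_2,v_2,\ldots$ are mutually independent, with laws that do not depend on $\theta$. The $v_i$ have a common symmetric law on $(-1,1)$.

This condition implies Condition 1, and it allows arbitrary deterministic regressors. Put

$$\psi(h)=\mathbf E\min\Big\{1,\frac{h^2}{(1-v_1^2)^2}\Big\},\qquad\Psi_n(x)=\mathbf ED_n(x)=\sum_{i=1}^n\mathbf E\,\psi(q_i^Tx). \tag{3.17}$$

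**Lemma 3.1** *For any independent random vectors $a_1,\ldots,a_n\in\mathbf R^m$, with $\Psi_n=\mathbf ED_n$,*

$$\mathbf E\exp\Big(\frac1{512}\sup_x\big[\Psi_n(x)-3D_n(x)\big]\Big)\le e^{10m}. \tag{3.18}$$

*The same bound holds with $\Psi_n$ and $D_n$ interchanged.*

**Proof:** Let $\lambda=1/512$ and $\gamma(z)=\min\{1,z^2\}$. Let $D_n'$ be formed from independent copies $a_i'$. By Jensen's inequality, both expectations are at most $\mathbf E\exp(\lambda\sup_x[D_n'-3D_n])$.

Write $D_n'-3D_n=2(D_n'-D_n)-(D_n'+D_n)$, and exchange $a_i$ with $a_i'$ according to independent fair signs $\eta_i$. The Cauchy–Schwarz inequality then bounds the last expectation by

$$\mathbf E\exp\sup_x\Big[4\lambda\sum_i\eta_i\gamma(a_i^Tx)-2\lambda D_n(x)\Big].$$

We have $\gamma/4=(g^+-g^-)/2$ for the admissible functions $g^+(z)=\frac12\gamma(\max\{z,0\})$ and $g^-(z)=-g^+(-z)$. Apply Lemma 2.2 conditionally on the $a_i$, with $\mu=16\lambda=1/32$, so that $4\mu^2=2\lambda$. The resulting bound is $128^{2m}\le e^{10m}$. ∎

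The lower bound requires some smoothness of the noise law inside its support.

**Condition 4:** The noise has a density $p$ that is positive and continuously differentiable on $(-1,1)$, with $(1-v^2)|p'(v)|\le Kp(v)$ for some constant $K$.

Truncated Gaussian densities satisfy this condition. So do the densities $p_\alpha(v)\propto(1-v^2)^{\alpha-1}$ for all $\alpha>0$, with $K=2|\alpha-1|$.

**Theorem 3.1** *Suppose Condition 3 holds. For every $t\ge0$,*

$$\mathrm{Prob}\{\Psi_n(\tilde\theta_n)>C(m+t)\}\le e^{-t},\qquad\text{and hence}\qquad\mathbf E\Psi_n(\tilde\theta_n)\le Cm. \tag{3.19}$$

*Suppose also that Condition 4 holds and that $q_1,\ldots,q_n$ span $\mathbf R^m$ with probability at least $1/2$. Then every estimator $\hat\theta$ based on $(q_i,y_i)_{i\le n}$, even one that knows $p$, satisfies*

$$\sup_{\theta\in\mathbf R^m}\mathbf E_\theta\Psi_n(\hat\theta-\theta)\ge c_Km, \tag{3.20}$$

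*where $c_K\in(0,1)$ depends only on $K$.*

**Proof:** The bounds (3.19) follow from Theorem 2.1 and Lemma 3.1.

For (3.20) we adapt the integration by parts behind the van Trees inequality [8]. The Fisher information of $p$ may be infinite, so we first condition on a blurred version of the noise. Let $\theta\sim N(0,r^2I)$ be independent of the regressors and the noise, with $r$ to be chosen. It suffices to bound $\mathbf E\Psi_n(x)$ from below, where $x=\hat\theta-\theta$.

*Step 1: conditioning.* Let $U_i$ be further independent variables with density $\chi(u)=\cos^2(\pi u/2)$ on $[-1,1]$ and zero elsewhere. Put

$$\xi_i=\operatorname{artanh}v_i+U_i,\qquad s_i=1/\cosh^2\xi_i,$$

and let $\mathcal H$ be generated by $(q_i,\xi_i)_{i\le n}$. Since $|U_i|\le1$, we have $e^{-2}\le(1-v_i^2)/s_i\le e^2$.

Given $\mathcal H$, the $v_i$ are independent, with densities $\bar p_i(v)\propto p(v)\chi(\xi_i-\operatorname{artanh}v)$. These densities are continuously differentiable on $\mathbf R$ and compactly supported. The scores $\zeta_i=\bar p_i'(v_i)/\bar p_i(v_i)$ therefore have conditional mean zero. By Condition 4,

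$$s_i|\zeta_i|\le e^2\big(K+|\chi'(U_i)|/\chi(U_i)\big).$$

The logarithm of the density of $\operatorname{artanh}v_i$ is $(K+2)$-Lipschitz. Hence the conditional density of $U_i$ is at most $e^{2K+4}\chi$. As $\int(\chi')^2/\chi=\pi^2$, we obtain

$$\mathbf E[s_i^2\zeta_i^2\mid\mathcal H]\le J:=2e^4\big(K^2+\pi^2e^{2K+4}\big). \tag{3.21}$$

*Step 2: a lower bound for $D_n$.* Put $b_i=q_i/s_i$, $G=\sum_ib_ib_i^T$ and $\bar D(z)=\sum_i\min\{1,(b_i^Tz)^2\}$. Then $\bar D\le e^4D_n$. Choose $r$ so large that, with probability at least $1/4$, the matrix $G$ is invertible and $\operatorname{tr}G^{-1}\le r^2$. We work on this $\mathcal H$-measurable event.

Let $T(s)=\max\{-1,\min\{1,s\}\}$, and define the bounded Lipschitz vector field

$$V(z)=G^{-1}\sum_ib_iT(b_i^Tz).$$

The matrix $(b_i^TG^{-1}b_j)_{i,j}$ is an orthogonal projection of rank $m$. Its diagonal entries lie in $[0,1]$ and sum to $m$. Consequently

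$$V^TGV\le\bar D,\qquad\operatorname{div}V\ge m-\bar D\quad\text{almost everywhere}.$$

Given $\mathcal H$, the joint density of $(\theta,y)$ is proportional to $e^{-\|\theta\|^2/(2r^2)}\prod_i\bar p_i(y_i-q_i^T\theta)$. For fixed $y$, it is continuously differentiable and compactly supported in $\theta$. Its logarithmic gradient is $S=-\theta/r^2-\sum_ib_is_i\zeta_i$. By conditional independence and (3.21),

$$\mathbf E[S^TG^{-1}S\mid\mathcal H]\le r^{-2}\operatorname{tr}G^{-1}+Jm\le(J+1)m.$$

Write $\mathbf E[\bar D(x)\mid\mathcal H]=wm$. Integration by parts in $\theta$ and the Cauchy–Schwarz inequality give

$$(1-w)m\le\mathbf E[(\operatorname{div}V)(x)\mid\mathcal H]=\mathbf E[V(x)^TS\mid\mathcal H]\le m\sqrt{(J+1)w}.$$

This forces $w\ge1/(J+3)$. Therefore

$$\mathbf ED_n(x)\ge c_1m,\qquad c_1=\frac1{4e^4(J+3)}. \tag{3.22}$$

*Step 3: passing to $\Psi_n$.* The additive error in Lemma 3.1 is larger than $c_1m$, so we amplify (3.22). Take $N$ independent copies of the whole experiment, with errors $x_k$ and losses $D_n^{(k)}$. Put $x^*=\sum_k\eta_kx_k$, where the $\eta_k$ are new independent fair signs.

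For real $s,s'$ we have $\max\{|s+s'|,|s-s'|\}\ge|s'|$. Averaging over $\eta_k$ thus gives

$$\mathbf ED_n^{(k)}(x^*)\ge\tfrac12\mathbf ED_n^{(k)}(x_k)\ge c_1m/2.$$

Also $\Psi_n(x^*)\le N\sum_k\Psi_n(x_k)$. Apply the interchanged form of Lemma 3.1 to all $Nn$ vectors together, and use Jensen's inequality. This yields

$$\frac{Nc_1m}2\le\mathbf E\sum_kD_n^{(k)}(x^*)\le3N\,\mathbf E\Psi_n(x^*)+5120m\le3N^3\,\mathbf E\Psi_n(x)+5120m.$$

Taking $N=\lceil20480/c_1\rceil$ proves (3.20) with $c_K=c_1/(12N^2)$. ∎

We now translate the theorem into Euclidean errors. On $[0,\infty)$, the function $\psi$ is continuous and increases strictly from $0$ until it reaches $1$, which it does by $h=1$. Let $\omega:(0,1)\to(0,1)$ be its inverse.

**Corollary 3.1** *Suppose Condition 3 holds.*

*(a) Let $b,\beta>0$ satisfy $\frac1n\sum_i\mathrm{Prob}\{|q_i^Tc|\ge b\}\ge\beta$ for every unit vector $c$. If $t\ge0$ and $C(m+t)<\beta n$, then with probability at least $1-e^{-t}$,*

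$$\|\theta_n^a-\theta\|\le\frac1b\,\omega\Big(\frac{C(m+t)}{\beta n}\Big). \tag{3.23}$$

*(b) Suppose the assumptions of (3.20) hold, and $\frac1n\sum_i\mathbf Eq_iq_i^T\le B^2I$ for some $B>0$. Then every estimator satisfies*

$$\sup_\theta\mathbf E_\theta\min\{1,B^2\|\hat\theta-\theta\|^2\}\ge\omega(c_Km/n)^2. \tag{3.24}$$

**Proof:** In (a) we have $\Psi_n(x)\ge\beta n\,\psi(b\|x\|)$, so (3.19) applies.

For (b), the function $s\mapsto\psi(\sqrt s)$ is concave and nondecreasing, and it is constant for $s\ge1$. Jensen's inequality gives $\Psi_n(x)\le n\psi(\min\{1,B\|x\|\})$. A second application gives

$$\mathbf E_\theta\Psi_n(\hat\theta-\theta)\le n\,\psi\Big(\big(\mathbf E_\theta\min\{1,B^2\|\hat\theta-\theta\|^2\}\big)^{1/2}\Big).$$

Now use (3.20). ∎

For the density $p_\alpha$, the probability that $1-v_1^2\le h$ is of order $h^\alpha$ for $0<h\le1$. Hence $\psi(h)$ is of order $h^\alpha$, $h^2\ln(e/h)$ or $h^2$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Up to factors depending only on $\alpha$, for $n>m$,

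$$\omega(m/n)\asymp\begin{cases}(m/n)^{1/\alpha},&0<\alpha<2,\\[2pt]\sqrt{m/(n\ln(en/m))},&\alpha=2,\\[2pt]\sqrt{m/n},&\alpha>2.\end{cases} \tag{3.25}$$

When the assumptions of both parts hold, integrating (3.23) over $t$ gives an upper bound that matches (3.24) up to a factor depending on $\alpha,b,\beta,B$. The analytic center thus attains the minimax rate in all three regimes without knowing $\alpha$. For standard Gaussian regressors, $b$, $\beta$ and $B$ are absolute constants. For these regressors and $\alpha\ge1$, knowledge of the noise bound lets us remove the factor $\ln^4n$ of [7] and, for $\alpha=1$, the factor $\ln(1+m)$ of [15].

## 4. EXAMPLES

Consider first the second order system used in [2], in which $q_i$ alternates between $(1,0)^T$ and $(0,1)^T$. Take independent noise, uniform on $(-1,1)$, so that the bound is tight.

The variable $v_i/(1-v_i^2)$ is symmetric, and the probability that its absolute value exceeds $s$ is asymptotic to $1/(2s)$. The coordinates of the second average in (1.4) therefore converge in law to nondegenerate Cauchy variables, and that condition fails. The matrix inverted in (1.3) is diagonal, with entries of order $\ln n$ in probability. The right side of (1.3) is thus of order $1/\ln n$ in probability.

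In contrast, Corollary 3.1 applies with $b=1/\sqrt2$ and $\beta=1/3$. For $n>C(1+t)$ it gives

$$\|\theta_n^a-\theta\|\le C(1+t)/n$$

with probability at least $1-e^{-t}$. Theorem 2.2(c) gives almost sure convergence. So the second condition in (1.4) is no longer necessary once the margin is removed.

The second example has vanishing excitation. Let $m=1$ and $q_i=i^{-\kappa}$ with $\kappa>0$, and let the noise be independent with density $p_\alpha$. The least squares estimate converges in probability to $\theta$ exactly when $\sum q_i^2=\infty$, that is, when $\kappa\le1/2$.

The variables $\min\{1,a_i^2\}$ are independent and bounded. Hence $H_n\to\infty$ almost surely exactly when $\sum\psi(q_i)=\infty$. By Theorem 2.2, the analytic center converges in probability to $\theta$ if and only if

$$\kappa\le\frac1{\min\{\alpha,2\}}.$$

For uniform noise and $1/2<\kappa\le1$, the input has finite energy and least squares is inconsistent, yet the analytic center still converges to the true parameter.

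## 5. REFERENCES

[1] Bai, E. W., H. Cho and R. Tempo, "Convergence properties of the membership set," *Automatica*, **34**, 1245–1249, 1998.

[2] Bai, E. W., M. Fu, R. Tempo and Y. Ye, "Analytic center approach to parameter estimation: convergence analysis," *Proc. IEEE ICASSP*, **4**, 2293–2296, 1998.

[3] Bai, E. W., M. Fu, R. Tempo and Y. Ye, "Convergence results of the analytic center estimator," *IEEE Trans. Automatic Control*, **45**, 569–572, 2000.

[4] Bai, E. W., Y. Ye and R. Tempo, "Bounded error parameter estimation: a sequential analytic center approach," *IEEE Trans. Automatic Control*, **44**, 1107–1117, 1999.

[5] Chardon, H., R. Pathak and N. Zhivotovskiy, "Beyond modern asymptotics for log-likelihood ratios in logistic regression," arXiv:2608.02507, 2026.

[6] Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, "Uniform sampling for matrix approximation," *Proc. Innovations in Theoretical Computer Science*, 2015.

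[7] Compton, S. and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402, 2026.

[8] Gill, R. D. and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, **1**, 59–79, 1995.

[9] Knight, K., "On the asymptotic distribution of the analytic center estimator," *IMS Collections*, **7**, 123–133, 2010.

[10] Lai, T. L. and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Annals of Statistics*, **10**, 154–166, 1982.

[11] Ledoux, M. and M. Talagrand, *Probability in Banach Spaces*. Springer, Berlin, 1991.

[12] Li, Y., J. Yu, L. Conger, T. Kargin and A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: a non-asymptotic analysis," *Proc. Int. Conf. on Machine Learning*, 2024.

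[13] Liang, T., A. Rakhlin and K. Sridharan, "Learning with square loss: localization through offset Rademacher complexity," *Proc. Conf. on Learning Theory*, 2015.

[14] Maurey, B., "Some deviation inequalities," *Geometric and Functional Analysis*, **1**, 188–197, 1991.

[15] Yi, Y. and M. Neykov, "Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise," *Bernoulli*, **30**, 534–553, 2024.

[16] Zeng, X., J. Yu and N. Ozay, "System identification under bounded noise: optimal rates beyond least squares," arXiv:2503.16817, 2025.
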